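\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newtheorem*{defn}{Definition}
\newcommand{\dist}{\operatorname{dist}}

\title{Eliminating Illusion by Adding Edges is Easy in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node in a red and blue social network is under $p$-illusion if less than a $p$-fraction of its neighbours are blue. Eliminating every such illusion with the fewest edge alterations is known to be easy for $p=\frac12$ and NP-hard for rational $p\in(0,1)\setminus\{\frac13,\frac12,\frac23\}$. We classify this problem, for every fixed rational $p\in(0,1)$, on sparse networks in which a constant fraction of the nodes are blue. If edges may only be added, then \emph{every} $p$ admits a polynomial time algorithm, with a very large exponent, on networks of bounded degeneracy. If edges may be added and removed and the maximum degree is bounded, then the problem is polynomial for $p=\frac13$ and for $\frac12\le p\le\frac23$, and NP-complete otherwise. For removal alone with bounded degree, and for both operations with bounded degeneracy, every $p\neq\frac12$ is NP-complete. The main tool is an exchange theorem for degree-constrained subgraphs of the complement of a sparse graph.
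\end{abstract}

\section{Introduction}

People estimate the popularity of an opinion by looking at their friends, and the network can make this estimate badly wrong. Lerman et al.~\cite{Lerman} showed that a few well-connected individuals suffice to make a rare opinion look dominant. Grandi et al.~\cite{Grandi} proposed repairing such \emph{majority illusions} by altering edges, and Dippel et al.~\cite{Dippel} proved that a cheapest complete repair can be found in polynomial time.

One half is not the only threshold of interest. A vaccination campaign may need everyone to see a high rate of uptake, while a minority may only ask to be visible. For almost all other thresholds, Dippel et al.\ proved that the repair problem is NP-hard. To see where the difficulty comes from, suppose that every node must see at least one quarter blue. One new edge between two blue nodes allows each of them to befriend three more red nodes. If every red node has only a few blue strangers to choose from, then placing the blue edges is a set cover problem.

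That argument needs people who already know almost everybody. Social networks do contain hubs, but they are sparse. So we ask: which illusions can be eliminated optimally in a sparse network?

\subsection{The Illusion Elimination Problem}

A \emph{network} is a graph $G=(V,E)$ on $n$ nodes, split into a blue set $B$ and a red set $R$. Let $b(v)$ and $r(v)$ count the blue and red neighbours of $v$. Fix a rational $p\in(0,1)$. The node $v$ is \emph{under illusion} if $b(v)<p\,(b(v)+r(v))$. We study the three problems of~\cite{Dippel}.

\medskip
\noindent\begin{tabular}{@{\quad}lp{0.8\textwidth}}
\multicolumn{2}{@{\quad}l}{\sc $p$-Illusion ($p$-I)}\\
\textbf{Input:} & A network $G$ and an integer $k$.\\
\textbf{Question:} & Can at most $k$ edge additions and removals leave no node under illusion?
\end{tabular}
\medskip

\noindent In {\sc $p$-Illusion Addition} ($p$-IA) only additions are allowed, and in {\sc $p$-Illusion Removal} ($p$-IR) only removals.

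Throughout, we fix $\gamma\in(0,1)$ and assume that $|B|\ge\gamma n$. Seeing less than a $p$-fraction of blue is only a misperception when $|B|\ge pn$, and this case is covered by $\gamma=p$.

A graph is \emph{$d$-degenerate} if every non-empty subgraph has a node of degree at most $d$. Bounded degeneracy includes graphs of bounded degree, planar graphs, graphs of bounded treewidth and preferential attachment graphs. It permits arbitrarily many hubs of arbitrarily high degree.

\subsection{Our Contributions}

Our main result is that the hardness of edge addition disappears in sparse networks.

\begin{thm}\label{thm:add}
For all fixed $p$, $d$ and $\gamma$, the $p$-IA problem can be solved in polynomial time on $d$-degenerate networks with $|B|\ge\gamma n$.
\end{thm}

Nothing is assumed about the output network, which may have to contain large cliques. The algorithm is exact, but its exponent is a very large function of $p$, $d$ and $\gamma$.

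Our second result completes the classification. For the general problem, the easy thresholds form an interval together with an isolated point.

\begin{thm}\label{thm:class}
Fix $p$ and $\gamma$, and consider networks with $|B|\ge\gamma n$.
\begin{enumerate}
\item[(a)] If $p=\frac13$ or $\frac12\le p\le\frac23$, then $p$-I can be solved in polynomial time for every fixed maximum degree. For each other $p$, it is NP-complete for some fixed maximum degree.
\item[(b)] If $p\ne\frac12$, then $p$-I is NP-complete for some fixed degeneracy, and $p$-IR is NP-complete for some fixed maximum degree.
\end{enumerate}
\end{thm}

Thus, unless P $=$ NP, the easy thresholds are exactly the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $p$-IA & $p$-I & $p$-IR\\ \hline
bounded degree & all $p$ & $\{\frac13\}\cup[\frac12,\frac23]$ & $\{\frac12\}$\\
bounded degeneracy & all $p$ & $\{\frac12\}$ & $\{\frac12\}$
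\end{tabular}
\end{center}
Dippel et al.\ asked whether $\frac13$ and $\frac23$ might be easy. The table shows in which sense they are.

Theorem~\ref{thm:add} rests on an exchange theorem (Theorem~\ref{thm:exchange}) that does not mention thresholds. It also handles any fixed number of parties, arbitrary rules of perception and partial elimination, provided that the degeneracy and the number of new edges per node are bounded (Corollary~\ref{cor:rules}).

After the preliminaries of Section~\ref{sec:pre}, we prove Theorem~\ref{thm:add} in Section~\ref{sec:add}. The algorithms of Theorem~\ref{thm:class} are in Section~\ref{sec:both} and the reductions are in Section~\ref{sec:hard}.

\subsection{Related Work}

The closest work is that of Dippel et al.~\cite{Dippel}. They solve all three problems for $p=\frac12$ using $b$-matching polytopes, and their hard instances of $p$-IA contain large cliques. Grandi et al.~\cite{Grandi} proved that eliminating majority illusion for a prescribed fraction of the nodes is NP-hard. Other repairs include recolouring nodes~\cite{Fior,Jana} and deleting nodes~\cite{FM}. Sparsity does not make these easy: recolouring is NP-hard on directed grids~\cite{Jana}, and deletion is NP-hard on planar graphs of maximum degree three~\cite{FM}.

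Edge addition under degree constraints has been studied by Liu and Terzi~\cite{LT}, Hartung et al.~\cite{Hartung} and Froese et al.~\cite{Froese}. Their method is to compute the degrees first, ignoring the graph, and to realize them afterwards. It works when all degrees are small compared with the number of added edges. We borrow it in Section~\ref{sec:both}, but it does not apply in the presence of hubs.

Subgraphs with arbitrary lists of permitted degrees are called general factors. They can be found~\cite{Corn} and optimized~\cite{DP,Kob} in polynomial time when the lists have no gap of length greater than one. Our algorithm has the same outline as that of Dudycz and Paluch~\cite{DP} and Kobayashi~\cite{Kob}: change the choices of a few nodes, then re-solve a matching problem. Their proofs depend on the gap condition. Ours uses the sparsity of the forbidden pairs instead, along with sunflowers~\cite{ER} and decompositions of integer vectors in the style of Graver~\cite{Graver}.

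\section{Preliminaries}\label{sec:pre}

Write $\rho=p/(1-p)=\alpha/\beta$, for positive integers $\alpha$ and $\beta$. A node is free of illusion exactly when $b(v)\ge\rho\,r(v)$. The first sentence of the next observation is as in~\cite{Dippel}.

\begin{observation}\label{obs}
An optimal solution neither adds a red--red edge nor removes a blue--blue edge. If $\rho\ge1$, then $p$-I has an optimal solution that adds no red--blue edge.
\end{observation}
\begin{proof}
Undoing an alteration of the first two kinds harms nobody. If $\rho\ge1$ and a red--blue edge was added at the red node $v$, undo it, and remove a red--red edge at $v$ if one remains.
\end{proof}

We use the following classical theorem. A loop contributes two to the degree of its node.

\begin{thm}[\cite{EJ}; see \cite{Schrijver}]\label{thm:factor}
Given a multigraph with edge weights and an integer interval for each node, one can find in polynomial time a minimum weight edge set in which every degree lies in its interval, or decide that none exists.
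\end{thm}

The next lemma is a standard switching argument.

\begin{lem}\label{lem:switch}
Let $G$ have maximum degree at most $\Delta$. Let $H$ be a multigraph with maximum degree at most $\Delta'$ and more than $2\Delta'(\Delta+\Delta'+1)$ edges, all within $B$ or all between $B$ and $R$. Then some simple graph of the same type, with the same degrees, is edge-disjoint from $G$.
\end{lem}
\begin{proof}
Let $uv\in H$ be a loop, a repeated edge or an edge of $G$. By counting, some $u'v'\in H$ avoids the closed neighbourhoods of $u$ and $v$ in $G\cup H$. Name its ends so that $u$ and $u'$ have the same colour, and replace the two edges by $uv'$ and $u'v$. This reduces the number of deletions needed to make $H$ simple and disjoint from $G$. Repeat.
\end{proof}

\section{$p$-Illusion Addition ($p$-IA)}\label{sec:add}

Given demands $z:R\to\mathbb N$, a \emph{hosting} of $z$ is a set $F$ of non-edges such that $F$ contains no red--red pair, exactly $z_v$ pairs meet each red node $v$, and no blue node is under illusion in $G+F$. A superfluous red--blue edge can always be dropped. So $p$-IA asks for a smallest hosting of
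\[z_v=\max(0,\lceil\rho\,r(v)\rceil-b(v)).\]
In a $d$-degenerate network these demands have total $z(R)=O(n)$. For a blue node $v$, let $x_v$ and $y_v$ be its numbers of new red and new blue neighbours.

\subsection{A First Attempt}

When all degrees are bounded, Lemma~\ref{lem:switch} says that the identity of the new neighbours hardly matters, so one can try to optimize the numbers $x_v$ and $y_v$ alone. Hubs defeat this plan. Even in a forest, there may be $\sqrt n$ hubs with demands of order $\sqrt n$. Then many of the inequalities that govern degree sequences can be tight at once, and a single existing edge can decide whether the numbers are realizable.

\subsection{A Second Attempt}

We cannot bound both $x_v$ and $y_v$, but we can bound one of them.

\begin{lem}\label{lem:normal}
Let $G$ be $d$-degenerate, with $|B|\ge\gamma n$ and $z(R)=O(n)$. There is a constant $C_1$ such that any hosting can be turned, in polynomial time, into a hosting that is no larger and in which every blue node $v$ satisfies the following: $x_v\le C_1$ if $v$ is under illusion in $G$; $y_v\le C_1$ if it is not; and $x_v+y_v\le C_1(1+\deg_G v)$.
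\end{lem}
\begin{proof}
Drop unnecessary blue--blue pairs from $F$. Each remaining one has an end $v$ with $y_v=\lceil\rho(r(v)+x_v)\rceil-b(v)$; call such a node \emph{tight}. Hence $|F|=O(n)$. The moves below preserve $|F|$, so there is always a blue node $w$ whose degree in $G+F$ is at most a constant $D_0$. Let $C_0=D_0+\alpha+\beta+1$.

If $x_v,y_v>C_0$, hand $\beta$ new red neighbours and $\alpha$ new blue neighbours of $v$ over to $w$. If $y_v>C_0$ and $v$ is not tight, hand over one new blue neighbour. In both cases we can choose them outside the closed neighbourhood of $w$, and the result is a hosting. Each move decreases $\sum_{v\in B}\max(0,x_v+y_v-C_0)$.

When no move applies, each blue node either has $y_v\le C_0$, or is tight with $x_v\le C_0$. This gives the last bound. The other two follow because a node under illusion in $G$ has $\rho x_v\le y_v$, while a tight node that is not has $y_v\le\lceil\rho x_v\rceil$.
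\end{proof}

So each node makes one of boundedly many choices, and this confines its remaining degree to an interval. We formulate the situation for $\kappa\ge2$ colour classes $V_1,\dots,V_\kappa$.

\begin{defn}
A \emph{menu system of width $C\ge1$} gives each node $v$ one \emph{wide} colour; the other colours are \emph{narrow} for $v$. It also gives $v$ a set of \emph{choices} $\xi\in\{0,\dots,C\}^{\kappa-1}$, some of which are \emph{marked}, and a non-empty integer interval $I_v(\xi)$ for each choice. The left endpoints of the intervals of $v$ differ by at most $C$. So do the right endpoints, unless all are infinite.
\end{defn}

For a set $F$ of non-edges, the \emph{$c$-degree} of $v$ is its number of $F$-neighbours of colour $c$. We call $F$ \emph{valid} if, at every node $v$, the narrow degrees form a choice $\xi$ and the wide degree lies in $I_v(\xi)$. Let $\mu(F)$ count the nodes whose choice is marked. Let $\dist(F,F')$ count the nodes whose choices in $F$ and $F'$ differ.

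\begin{thm}[Exchange Theorem]\label{thm:exchange}
For all $d$, $\kappa$ and $C$ there is an $M$ with the following property. Take a menu system of width $C$ on a $d$-degenerate graph, and valid sets $F,F^*$ with $\dist(F,F^*)>M$. Then there is a valid set $F'$ with $\dist(F,F')<\dist(F,F^*)$ such that, for both $\phi=|\cdot|$ and $\phi=\mu$, the number $\phi(F')-\phi(F)$ has the same sign as $\phi(F^*)-\phi(F)$ and no larger absolute value.
\end{thm}

The proof occupies the next four subsections. We split $F\triangle F^*$ into alternating trails and undo a bounded number of them. This leaves some nodes stranded between two choices. We then pass these partial changes to a few specially selected nodes, each of which collects exactly what it needs to return to its choice in $F$.

Two large parameters $L$ and $\Lambda$ are used, and we choose $L$, $\Lambda$ and $M$ in this order. Within the proof, \emph{constant} means depending only on $d$, $\kappa$ and $C$. We orient $G$ so that every out-neighbourhood $\Gamma^+(v)$ has size at most $d$.

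\subsection{Trails}

We may assume that $F^*$ minimizes $|F\triangle F^*|$ among all sets of non-edges with the same $c$-degrees as $F^*$. For each node $v$ and colour $c$, match as many pairs of $F^*\setminus F$ as possible with pairs of $F\setminus F^*$, among those joining $v$ to $V_c$. This partitions $F\triangle F^*$ into alternating trails. To \emph{switch} a pair is to reverse its membership in the current set, which initially is $F^*$.

By minimality, no trail contains a closed subtrail of even length. So each trail has two ends, visits a node at most twice, and contains at most four pairs at any node. The \emph{neighbour} of an end at $v$ is the next node on the trail, and the \emph{colour} of the end is the colour of this neighbour. The end is \emph{positive} if its pair is in $F^*$, and \emph{negative} otherwise. The ends of colour $c$ at $v$ all have the same sign, and their number is the difference between the $c$-degrees of $v$ in $F$ and $F^*$. Switching a trail \emph{cancels} its two ends: each moves the corresponding degree one step towards its value in $F$. No other degree changes.

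Call a node \emph{active} if its choices in $F$ and $F^*$ differ. The \emph{ports} of an active node are all its ends of narrow colours, together with $C$ of its ends of the wide colour, or all of these if there are fewer. An active node has between $1$ and $\kappa C$ ports, which we number in order of colour. All other ends, at any node, are \emph{free}.

\begin{observation}\label{obs:valid}
Let $X$ be a set of active nodes. If the degrees of $F'$ arise from those of $F^*$ by cancelling all ports of $X$ and any set of free ends, then $F'$ is valid and $\dist(F,F')=\dist(F,F^*)-|X|$.
\end{observation}
\begin{proof}
Nodes of $X$ have their choice from $F$, and the others have their choice from $F^*$. Only an active node $v$ with a free end needs checking. Say that its wide degree is $f\in I_v(\xi)$ in $F$ and $f^*\in I_v(\xi^*)$ in $F^*$, where $f^*>f+C$; the other direction is symmetric. The condition on endpoints gives $[f,f^*-C]\subseteq I_v(\xi)$ and $[f+C,f^*]\subseteq I_v(\xi^*)$.
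\end{proof}

Label the active nodes with $\kappa C+1$ labels, so that distinct nodes with ports on a common trail get different labels. The \emph{signature} of an active node consists of its label, its colour, its wide colour, the number and sign of its ports of each colour, and its contribution to $\mu(F^*)-\mu(F)$. The number of signatures is constant.

The following convention lets us treat both signs at once. If the ports of colour $c$ at $w$ are positive, or there are none, call a non-edge from $w$ to $V_c$ \emph{on} when it is in the current set, and \emph{off} otherwise. If they are negative, exchange the two words. Let $P_c(w)$ and $Q_c(w)$ be the sets of $x\in V_c$ for which $wx$ is on and off, respectively, in $F^*$. Thus port neighbours lie in $P_c(w)$, while $w$ and its neighbours in $G$ lie in neither set.

\subsection{Teams}

We now find the nodes that will collect the partial changes. Put $a=C+10$ and $t=d+1$. For nodes $u,w$ of the same signature, with wide colour $c$, say that $u$ \emph{dominates} $w$ if $|P_c(u)\cap Q_c(w)|\ge a$. For any colour $c$, say that $w$ is \emph{$D$-close} to $T\subseteq V_c$ if
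\[|P_c(w)\setminus T|+|Q_c(w)\cap T|\le D.\]
In a narrow colour, every active node is $C$-close to $\emptyset$ or to $V_c$, according to its sign. The next lemma deals with the wide colour, and hence with the hubs.

\begin{lem}\label{lem:window}
There is a constant $D\ge C$ such that the following holds for every $N\ge t$. Let $S$ be a set of at least $N$ active nodes of the same signature, with wide colour $c$. Then there are $U\subseteq S$ with $|U|=N$ and $T\subseteq V_c$ such that, with at most $N\binom Nt$ exceptions, every node of $S$ is $D$-close to $T$ or is dominated by all but fewer than $t$ nodes of $U$.
\end{lem}
\begin{proof}
Drop the subscript $c$, and write $P(W)=\bigcup_{w\in W}P(w)$. Any $t$ nodes have fewer than $t$ common neighbours in $G$. So, for a $t$-set $W$, at most $2t$ nodes of $V_c$ avoid $P(w)\cup Q(w)$ for all $w\in W$. It follows that
\begin{equation}\label{eq:cover}
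\text{if } |Q(w)\cap T|\le e \text{ for all } w\in W,\quad\text{then}\quad |T\setminus P(W)|\le t(e+2).
\end{equation}

The \emph{value} of an $N$-subset of $S$ is the minimum of $|P(W)|$ over its $t$-subsets $W$. Let $U_0$ have the maximum value, $\lambda$. Say that $w$ \emph{escapes} a set if it has a $t$-subset $W$ none of whose members dominates $w$. In that case $|Q(w)\cap P(W)|\le ta$.

If at most $N\binom Nt$ nodes escape $U_0$, take $U=U_0$. Otherwise, some $N$ nodes escape $U_0$ through the same $W$. Let $U$ consist of these nodes and let $T=P(W)$, so that $|T|\ge\lambda$. If $w$ escapes $U$ through $W'$, then~\eqref{eq:cover} gives
\[|Q(w)\cap T|\le |Q(w)\cap P(W')|+|T\setminus P(W')|\le ta+t(ta+2)=:e.\]
Fewer than $N$ such nodes $w$ have $|P(w)\setminus T|>t(e+2)$, since by~\eqref{eq:cover} any $N$ of them would have value greater than $|T|$. So $D=e+t(e+2)$ works.
\end{proof}

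A \emph{frame} for a signature consists of the sets $T_c\in\{\emptyset,V_c\}$ described above for the narrow colours, and possibly a set $T_c$ for the wide colour. Let $w$ be $D$-close to every set in the frame. A port of $w$ of colour $c$ is \emph{loose} if the frame has no set $T_c$. Otherwise it is \emph{inner} if its neighbour lies in $T_c$, and \emph{outer} if not. The \emph{record} of $w$ lists the following nodes without repetition:
\begin{itemize}
\item the neighbours of its ports, with that of port $i$ in position $i$;
\item $w$ itself and $\Gamma^+(w)$;
\item every $x$ such that $wx$ lies on a trail with a port at $w$;
\item $P_c(w)\setminus T_c$ and $Q_c(w)\cap T_c$, for every set $T_c$ in the frame.
\end{itemize}
Records have length at most a constant $\ell$. Two records are \emph{compatible} if every node that occurs in both has the same position in both.

By the sunflower lemma~\cite{ER} and the pigeonhole principle, any sufficiently large family of records contains a \emph{sunflower} of $L$ records: each node occurs either in at most one of them, or in all of them in the same position. The nodes of the second type, with their positions, form the \emph{kernel}. A record that puts a kernel node in a wrong position is incompatible with every member. Any other record \emph{fits} the kernel, and is compatible with all but at most $\ell$ members. Taking sunflowers of size two, we see that a family of pairwise incompatible records has at most constant size.

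\begin{lem}\label{lem:teams}
There is a constant $K$ such that, for every large $L$, the active nodes can be split into at most $K$ \emph{classes} $A_j$ and a set of \emph{exceptional} nodes whose size is bounded in terms of $L$. Each class has a frame and a \emph{team} $U_j$ of $L$ exceptional nodes, the teams are disjoint, and the following hold.
\begin{enumerate}
\item[(i)] The nodes of $A_j\cup U_j$ have the same signature, are $D$-close to the sets in the frame, and agree on which ports are inner, outer and loose.
\item[(ii)] The records of $U_j$ are pairwise compatible.
\item[(iii)] Each $w\in A_j$ is \emph{served} by all but at most $K$ nodes $u\in U_j$. This means that their records are compatible and, if the frame omits the wide colour, that $u$ dominates $w$.
\item[(iv)] If $x$ occurs in the record of a team member, then no node of $\{x\}\cup\Gamma^+(x)$ lies in a class.
\end{enumerate}
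\end{lem}
\begin{proof}
Let $S$ be the set of active nodes of one signature, and use the frame that omits the wide colour. While $S$ is large enough, do the following. Apply Lemma~\ref{lem:window} with $N$ so large that $U$ contains a sunflower of size $L$, and make this sunflower a team. Remove from $S$ the team and the exceptions of the lemma, declaring them exceptional. Next remove the nodes that are $D$-close to $T$, and call this set a \emph{window}. Finally, remove the remaining nodes that fit the kernel. These form the class of the team.

Every node left in $S$ is incompatible with the whole team. So representatives of successive teams are pairwise incompatible, and the number of rounds is at most a constant. The nodes left at the end are exceptional.

Now take a window, add its set $T$ to the frame, recompute the records, and split the window according to which ports are inner. In each part, repeatedly choose a sunflower as a team, and remove it together with its class, which consists of the other nodes that fit its kernel. Again the number of rounds is at most a constant, and the teams and the final remainder are exceptional. Lastly, declare exceptional all nodes that violate~(iv).
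\end{proof}

\subsection{A Balanced Set of Trails}

Discard every trail that has a port at an exceptional node; such trails will not be switched. Order the two ends of each remaining trail. Its \emph{kind} states its contribution to $|F^*|-|F|$, which is $0$ or $\pm1$, and states for each end either that it is free or its class and port number. The number of kinds is constant.

The neighbour of an inner port is called its \emph{token}. We will need to avoid selecting one token too often. To this end, we arrange the trails in \emph{groups}. The trails in a group have the same kind, and at each end that has a token, the token is declared either \emph{fixed}, and is then the same throughout the group, or \emph{unfixed}.

We first describe the counting step. Suppose that there are $g$ groups. Let $n_j=|A_j|$, and let $n_{\mathcal G}$ be the size of the group $\mathcal G$. A trail of $\mathcal G$ has $a_{\mathcal G}(j,i)$ ends at port $i$ of class $j$, and $a'_{\mathcal G}(j,x)$ ends in class $j$ with token fixed to $x$. Let $s_{\mathcal G}$ be its contribution to the difference in size, and let $\mu_j$ be the contribution of a node of $A_j$ to the difference in $\mu$. Write $|F^*|-|F|=\sigma' n'$ and $\mu(F^*)-\mu(F)=\sigma''n''$, with $n',n''\ge0$ and $\sigma',\sigma''\in\{\pm1\}$. Then
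\begin{align}
n_j-\sum_{\mathcal G}a_{\mathcal G}(j,i)\,n_{\mathcal G}&=\varepsilon_{j,i}&&\text{for each class $j$ and port $i$},\label{eq:ports}\\
n_j-\sum_{\mathcal G}a'_{\mathcal G}(j,x)\,n_{\mathcal G}-n_{j,x}&=0&&\text{for each class $j$ and fixed token $x$},\label{eq:tokens}\\
\sum_{\mathcal G}s_{\mathcal G}\,n_{\mathcal G}-\sigma'n'&=\varepsilon',&&\sum_j\mu_j\,n_j-\sigma''n''=\varepsilon''.\label{eq:cost}
\end{align}
The errors $\varepsilon$ are bounded in terms of the numbers of discarded trails and exceptional nodes. The slack variables $n_{j,x}$ are non-negative, because the ports of a node have distinct neighbours. So we have a non-negative integer solution $\mathbf n$ of a system $\mathbf{An}=\boldsymbol\varepsilon$.

By Dickson's lemma, any set of non-negative integer vectors of a given dimension has finitely many minimal elements. For a given $g$ there are finitely many possible matrices $\mathbf A$. So there is a number $H(g)$, independent of $L$, such that $\kappa C\|\mathbf h\|_1\le H(g)$ for every minimal non-zero solution $\mathbf h\ge0$ of $\mathbf{Ah}=0$.

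Put $s=2g+2H(g)+1$. A \emph{batch} is a set of $s$ trails from one group, no two of which share an unfixed token.

\begin{lem}\label{lem:groups}
After discarding a number of trails that is bounded in terms of $\Lambda$, we can arrange the rest in at most a constant number of groups, each containing $\Lambda$ disjoint batches.
\end{lem}
\begin{proof}
Start with one group per kind and no fixed tokens. Suppose that some group lacks $\Lambda$ disjoint batches, for the current value of $s$. Discard a maximal family of disjoint batches from it. Among its remaining trails, take a maximal set in which no two share an unfixed token. This set has fewer than $s$ trails. If the group has no unfixed tokens, this is all that remains, and we discard it. Otherwise, every remaining trail has an unfixed token among fewer than $2s$ values, and we split the group into fewer than $4s$ groups, each with one more fixed token.

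Consider the numbers of groups with two, one and no unfixed tokens. This triple decreases lexicographically in each step. Moreover, each triple has only finitely many possible successors, regardless of $L$ and $\Lambda$. By K\H{o}nig's lemma, the number of steps and the number of groups are bounded by constants.
\end{proof}

Use these groups. Once $L$ and $\Lambda$ are chosen, only finitely many systems $\mathbf{An}=\boldsymbol\varepsilon$ can occur. Subtract minimal homogeneous solutions from $\mathbf n$ for as long as the result is non-negative. What remains is a minimal solution of the system, and so is bounded. Therefore, if $M$ is large enough, some $\mathbf h$ with a positive class entry $h_j$ is subtracted more than $\kappa C$ times. Let $\mathbf m=\kappa C\,\mathbf h$. Then
\begin{equation}\label{eq:m}
\mathbf{Am}=0,\qquad \|\mathbf m\|_1\le H(g),\qquad\text{each entry of $\mathbf m$ is zero or smaller than that of $\mathbf n$.}
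\end{equation}

We will select $m_{\mathcal G}$ trails from each group and $m_j$ nodes from each team, in general position. For $u\in U_j$ and $w\in A_j$, let $Z(u,w)$ consist of their two records and, if $u$ dominates $w$, of $a$ nodes witnessing this. For a trail $\tau$, let $Z(\tau)$ be the union of the sets $Z(u,w)$, where $\tau$ has a port at $w$ and $u$ is in the team of $w$. Another trail \emph{disturbs} $\tau$ if it contains a pair inside $Z(\tau)$ or has a port at a node of $Z(\tau)$. The number of trails that disturb $\tau$ is bounded in terms of $L$.

From each group, pick $m_{\mathcal G}$ of its $\Lambda$ batches at random. If $\Lambda$ is large enough then, with positive probability, the batches are distinct and no trail in one disturbs a trail in another. Now select one trail from each batch in turn, so that its unfixed tokens differ from all fixed tokens and from all tokens selected earlier. There are fewer than $s$ values to avoid, and each excludes at most one trail of the batch.

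Call the ports of the selected trails \emph{holes}, and their nodes \emph{hole nodes}. By~\eqref{eq:ports} and~\eqref{eq:m}, class $j$ has exactly $m_j$ holes with each port number. Furthermore,
\begin{equation}\label{eq:mult}
\text{no node is the token of more than $m_j$ holes of class $j$.}
\end{equation}
For fixed tokens this follows from~\eqref{eq:tokens}. An unfixed token occurs at most twice, and $m_j\ge\kappa C\ge2$ whenever $m_j\neq0$.

Finally, choose a random $m_j$-subset $X_j$ of each team, and let $X$ be their union. We require:
\begin{enumerate}
\item[(A)] Each $u\in X_j$ serves every hole node of $A_j$.
\item[(B)] If $x$ is in the record of a hole node, then $X$ avoids $\{x\}\cup\Gamma^+(x)$. If $u\in X_j$ and $w\in A_j$ is a hole node, then $X\cap Z(u,w)=\{u\}$.
\item[(C)] No selected trail contains a pair $ux$ with $u\in X$ and with $x$ in $X$ or in the record of a hole node.
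\end{enumerate}
The number of selected trails, $|X|$ and $|Z(u,w)|$ are bounded by constants, and a trail has at most four pairs at any node. So each requirement fails with probability at most a constant divided by $L$. We take $L$ large enough that all three can be met.

\subsection{Transfers}

Switch all the selected trails. Consider a hole of colour $c$ at $w\in A_j$, a node $u\in X_j$, and a node $x\in V_c$ such that $ux$ is currently on and $wx$ is off. The \emph{transfer with pivot $x$} switches these two pairs. It restores the cancelled end at $w$ and cancels an end of colour $c$ at $u$ instead. The degrees of $x$ and the size of the set are unchanged, since $u$ and $w$ have the same colour.

We treat the classes one after another. In class $j$ we transfer every hole, so that each $u\in X_j$ receives as many holes of each colour as it has ports of that colour. We first check each transfer in isolation, and then check that they do not interfere.

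\paragraph{Outer ports.} Assign the $m_j$ holes with port number $i$ bijectively to $X_j$. When a hole at $w$ is assigned to $u$, the pivot $x$ is the neighbour of port $i$ of $u$. The pair $ux$ lies on a discarded trail, so it is still on.

If $x$ is in the record of $w$, then compatibility makes it the neighbour of port $i$ of $w$, and $wx$ has just been switched off. Suppose not. Since $x\notin T_c$, we have $x\notin P_c(w)$. Also $x\notin\{w\}\cup\Gamma^+(w)$, and $w\notin\Gamma^+(x)$ by Lemma~\ref{lem:teams}(iv). Hence $x\in Q_c(w)$. The pair $wx$ is not on the trail of the hole, by the definition of a record, and any other trail containing it would disturb that trail. So $wx$ is still off.

\paragraph{Loose ports.} Again use a bijection for each port number. By (A), the set $Z(u,w)$ contains $a=C+10$ nodes $x\in P_c(u)\cap Q_c(w)$. No other selected trail contains $ux$ or $wx$, and the trail of the hole excludes at most eight of these nodes. We also avoid the node at the other end of the trail, the at most $C-1$ pivots of this colour already used at $u$, and the at most one pivot already used at $w$. A pivot remains.

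\paragraph{Inner ports.} List the inner holes of colour $c$ with equal tokens consecutive, and deal them cyclically to $X_j$. By~\eqref{eq:mult}, each $u$ receives distinct tokens. The pivot of a hole at $w$ is its token $x$, so $wx$ has just been switched off.

If $x$ is in the record of $u$, then it is a port neighbour of $u$ by compatibility, so $x\in P_c(u)$. Otherwise $x\in T_c$ implies $x\notin Q_c(u)$. Moreover $x\notin\{u\}\cup\Gamma^+(u)$, and $u\notin\Gamma^+(x)$ by (B). So again $x\in P_c(u)$. By (C), the pair $ux$ is still on.

One situation needs an adjustment. Suppose that a selected trail is a single pair $ww'$, and that both its ends are inner ports. These ports have the same sign, and the labels put $w$ and $w'$ in different classes. Say that $w$ is treated first, and that its hole goes to $u$ with pivot $w'$. This switches $ww'$ back on and switches $uw'$ off. We then \emph{replace} the token $w$ of the hole at $w'$ by $u$.

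Let us check the new token. Let $c$ be the common colour of $u$ and $w$, and let $w'\in A_{j'}$. We have $u\in P_c(w')$, and $u$ is not in the record of $w'$ by (B). So $u$ lies in the set $T_c$ of class $j'$. For any $u'\in X_{j'}$, (B) shows that neither of $u,u'$ is in the record of the other. Hence $uu'\notin E$ and $u\in P_c(u')$, and $uu'$ is on by (C). Finally, $u$ is not an original token, and it becomes the token of at most $\kappa C\le m_{j'}$ holes. So~\eqref{eq:mult} persists.

\paragraph{No interference.} Transfers to the same node $u$ have distinct pivots, as inner pivots lie in $T_c$ and outer pivots do not. The same is true of transfers from the same node $w$; for two outer ports this uses Lemma~\ref{lem:teams}(ii). So two transfers can share a pair only if the pivot of each is the hole node or the team node of the other.

By (B), a pivot in $X$ is a replaced token. A pivot that is a hole node is not outer, by Lemma~\ref{lem:teams}(iv). As no selected trail disturbs another, it is the other end of the same trail, and so it is an original token. Two replaced tokens cannot point at each other's transfers, since each points to an earlier class. Two original tokens could do so only on a trail consisting of a single pair, where one of them has been replaced. The only remaining case is the pair $uw'$ above, whose two uses we have already checked.

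\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Let $F'$ be the set obtained after all the transfers. Its degrees arise from those of $F^*$ by cancelling all ports of $X\ne\emptyset$ and some free ends. By Observation~\ref{obs:valid}, it is valid and closer to $F$. By~\eqref{eq:cost} and~\eqref{eq:m},
\[|F'|-|F|=\sigma'(n'-m')\qquad\text{and}\qquad\mu(F')-\mu(F)=\sigma''(n''-m'').\]
Since $m'=0$ or $m'<n'$, and likewise for $m''$, the theorem follows.
\end{proof}

\subsection{A Polynomial Time Algorithm}

\begin{thm}\label{thm:menu}
Fix $d$, $\kappa$ and $C$. Given a menu system of width $C$ on a $d$-degenerate graph, one valid set and an integer $\mu_0$, we can find in polynomial time a smallest valid set with $\mu\le\mu_0$, or decide that none exists.
\end{thm}
\begin{proof}
Once every node's choice is specified, the problem splits into one instance of Theorem~\ref{thm:factor} for each pair of colours. So, given a valid set $F$, we can examine all $n^{O(M)}$ ways of changing at most $M$ choices, and find a smallest valid set for each.

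Let $F^*$ be any valid set. Repeated use of Theorem~\ref{thm:exchange} gives a valid set $F'$ with $\dist(F,F')\le M$ that satisfies the same conclusion on $|\cdot|$ and $\mu$. Thus, if $\mu(F)$ is not minimum, the search finds a set with smaller $\mu$. If $\mu(F),\mu(F^*)\le\mu_0$ and $|F^*|<|F|$, it finds a smaller set with $\mu\le\mu_0$. We first minimize $\mu$, and then minimize the size subject to $\mu\le\mu_0$. This takes $O(n^2)$ improvements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
If a hosting exists, then one exists that contains every blue--blue non-edge. So Theorem~\ref{thm:factor} finds a hosting or shows that there is none. Apply Lemma~\ref{lem:normal} to it, and define the following menu system, with no marked choices.
\begin{itemize}
\item A red node has wide colour blue. Its only choice is $0$, with interval $\{z_v\}$.
\item A blue node under illusion has wide colour blue. It chooses $x\le C_1$, with interval $[\lceil\rho(r(v)+x)\rceil-b(v),\infty)$.
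\item Any other blue node has wide colour red. It chooses $y\le C_1$, with interval $[0,\lfloor(b(v)+y)/\rho\rfloor-r(v)]$.
\end{itemize}
The width is bounded in terms of $C_1$ and $\rho$. Every valid set is a hosting. By Lemma~\ref{lem:normal}, our initial hosting is valid, and so is some smallest hosting. Now apply Theorem~\ref{thm:menu}.
\end{proof}

\begin{cor}\label{cor:rules}
Fix $d$, $\kappa$ and $C$. Suppose that each node of a $d$-degenerate graph with $\kappa$ colours lists the vectors of neighbourhood colour counts that it accepts, and let $\mu_0$ be given. In polynomial time, we can find a smallest set of new edges, with at most $C$ at each node, that leaves at most $\mu_0$ nodes with an unacceptable neighbourhood, or decide that none exists.
\end{cor}
\begin{proof}
Introduce an empty colour class and make it wide for every node, with all intervals $\{0\}$. Allow every choice with sum at most $C$, and mark the unacceptable ones. The empty set is valid, so Theorem~\ref{thm:menu} applies.
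\end{proof}

The bound $C$ cannot be dropped here. Without it, the problem is NP-hard even for one colour and maximum degree three~\cite[Proposition~2]{Froese}.

\section{$p$-Illusion ($p$-I)}\label{sec:both}

In this section $G$ has maximum degree at most $\Delta$, where $\Delta\ge1$.

\begin{thm}\label{thm:interval}
For $\frac12\le p\le\frac23$, the $p$-I problem can be solved in time $2^{O(\Delta^3)}n^{O(1)}$.
\end{thm}
\begin{proof}
Here $1\le\rho\le2$. By Observation~\ref{obs}, we need only consider solutions that add blue--blue edges and remove other edges. Let $\nu$ be the fewest red--red removals that free all red nodes from illusion; Theorem~\ref{thm:factor} computes it. Every such solution makes at least $\nu$ red--red removals. For $v\in B$, let $y_v=\max(0,\lceil\rho\,r(v)\rceil-b(v))\le2\Delta$, and let $Y=\sum_{v\in B}y_v$.

If a blue node $v$ gains $j$ blue neighbours and loses $i$ red ones, then $j+2i\ge y_v$, because $\rho\le2$. Summing over $B$ shows that the optimum is at least $\nu+\lceil Y/2\rceil$.

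Suppose that $Y>60\Delta^2$. Increase one $y_v$ if $Y$ is odd, and take any multigraph on $B$ with degrees $y_v$. By Lemma~\ref{lem:switch} with $\Delta'=2\Delta+1$, some $\lceil Y/2\rceil$ blue--blue non-edges have these degrees. So the optimum is exactly $\nu+\lceil Y/2\rceil$.

Otherwise, at most $60\Delta^2$ blue nodes are under illusion. A red--blue removal is useful only at one of them, so at most $60\Delta^3$ red--blue edges are candidates for removal. Try every subset. For each, the red--red removals and the blue--blue additions are two independent instances of Theorem~\ref{thm:factor}.
\end{proof}

\begin{thm}\label{thm:third}
For fixed $\Delta$ and $\gamma$, the $\frac13$-I problem can be solved in polynomial time on networks with $|B|\ge\gamma n$.
\end{thm}
\begin{proof}
A node is free of illusion when $2b(v)\ge r(v)$. Small networks are solved by brute force. Take an optimal solution with as few red--blue removals as possible. By Lemma~\ref{lem:normal}, applied to the network after the removals, we may assume that the final network has bounded degree. Suppose that a red--blue edge is removed at the blue node $v$. As $|B|$ is large, we can restore this edge and join $v$ to a blue non-neighbour instead, which is a contradiction.

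So we seek a set $J$ of red--red removals and demands $z\in\{0,\dots,\Delta\}^R$ with
\begin{equation}\label{eq:third}
\deg_J(v)+2z_v\ \ge\ e_v:=\max(0,r(v)-2b(v))\qquad\text{for all }v\in R.
\end{equation}
The cost is $|J|+z(R)+f(z)$, where $f(z)$ is the least number of blue--blue pairs in a hosting of $z$. The proof of Theorem~\ref{thm:add} computes $f(z)$ for any such $z$.

We claim that there is a constant $Z_0$ such that $f(z')\le f(z)$ whenever $z(R)\ge\max(Z_0,z'(R))$. Indeed, take an optimal hosting of $z$ with bounded degrees, and raise $z'$ within $\{0,\dots,\Delta\}^R$ until it has the same total as $z$. By Lemma~\ref{lem:switch}, the raised demands can be met with every blue node receiving as many red neighbours as before. Then drop the surplus edges.

Next, for each integer $W$, we find a solution of~\eqref{eq:third} with $|J|+z(R)=W$ that minimizes $z(R)$, if there is one. To do so, give the edges of $G[R]$ weight zero and attach $\Delta$ loops of weight one to each red node. Join each $v\in R$ to one new node by $3\Delta-e_v$ parallel edges of weight zero. Prescribe degree $3\Delta$ at the red nodes and $3\Delta|R|-2W$ at the new node, and apply Theorem~\ref{thm:factor}. The chosen loops give $z$.

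We also list every $z$ with $z(R)<Z_0$, together with a smallest $J$ satisfying~\eqref{eq:third}. We return the cheapest of all these candidates. Let $(J^*,z^*)$ be optimal. If $z^*(R)<Z_0$, then $z^*$ is listed. Otherwise, by the claim, the candidate for $W=|J^*|+z^*(R)$ is optimal.
\end{proof}

\section{Hardness}\label{sec:hard}

All three problems lie in NP. We reduce from {\sc 3-Dimensional Matching}: given disjoint $q$-sets $X_1,X_2,X_3$ and $m$ triples in $X_1\times X_2\times X_3$, are there $q$ disjoint triples? This is NP-complete even when every element lies in between one and three triples~\cite{GJ}. Isolated blue nodes affect none of our arguments, so blue can be given any fixed share of the nodes below one.

A node has \emph{profile} $(b,r)$ if it has $b$ blue and $r$ red neighbours. To \emph{pad} a node is to give it new private neighbours until it has a stated profile. Unless we say otherwise, each new neighbour is joined to all nodes of its own blue clique of order $\lceil\rho\rceil+1$. None of these auxiliary nodes is under illusion. By Observation~\ref{obs}, we ignore red--red additions and blue--blue removals.

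When $p<\frac12$, write $\sigma=1/\rho>1$. A node with $b$ blue neighbours then tolerates $\lfloor\sigma b\rfloor$ red ones. The sequence $\delta_b=\lfloor\sigma(b+1)\rfloor-\lfloor\sigma b\rfloor$ is periodic, and its values are exactly $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$.

\begin{thm}\label{thm:h1}
For $p<\frac12$ with $p\neq\frac13$, the $p$-I problem is NP-hard on networks of bounded degree.
\end{thm}
\begin{proof}
If $\sigma>2$, choose $b\ge3$ with $\delta_b\ge3$. If $\sigma<2$, choose $b\ge3$ with $\delta_b=1$ and $\delta_{b+1}=2$. Colour the incidence graph of elements and triples red. Pad the elements to $(b,\lfloor\sigma b\rfloor+1)$ and the triples to $(b,\lfloor\sigma b\rfloor+3)$. Add $m$ isolated blue edges; each of their ends can accept a red neighbour.

Let $c_i$ be the number of further alterations that a triple needs after losing $i$ incidence edges. In the two cases, $(c_0,c_1,c_2,c_3)$ is $(1,1,1,0)$ and $(2,2,1,0)$. Thus $c_i\ge c_0(1-i/3)$, with equality only for $i\in\{0,3\}$. Set $k=3q+c_0(m-q)$. Given $q$ disjoint triples, remove their incidence edges, and give every other triple $c_0$ new blue neighbours from the isolated edges.

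Conversely, given a solution, let each element pick one alteration incident to it. These $3q$ alterations are distinct. A triple with $i$ picked incidence edges meets at least $c_i$ unpicked alterations, and no alteration meets two triples. The values $i$ sum to at most $3q$. So the cost is at least $k$, with equality only if $q$ triples have $i=3$. These triples are disjoint.
\end{proof}

\begin{thm}\label{thm:h2}
For $p<\frac12$, the $p$-IR problem is NP-hard on networks of bounded degree.
\end{thm}
\begin{proof}
Choose $b\ge3$ with $\delta_b\ge2$. A \emph{relay} is a red node padded to $(b+1,\lfloor\sigma b\rfloor+2)$. It is free of illusion, but if it loses a blue neighbour then it must lose two red ones. Take the incidence graph, with $X_1$ blue, with $X_2\cup X_3$ red, and with each triple a relay. Pad all elements to $(b,\lfloor\sigma b\rfloor+1)$, using private relays as the extra red neighbours of $X_1$. Set $k=3q$.

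Removing the incidence edges of $q$ disjoint triples is a solution. Conversely, each element of $X_1$ must be cut from a relay. These $q$ relays are distinct and non-adjacent, and each loses two red--red edges. This exhausts the budget. Since every element of $X_2\cup X_3$ must lose an edge, the relays are $q$ triples that cover all the elements.
\end{proof}

\begin{thm}\label{thm:h3}
On networks of bounded degree, $p$-IR is NP-hard for $p>\frac12$ and $p$-I is NP-hard for $p>\frac23$. On networks of bounded degeneracy, $p$-I is NP-hard for $\frac12<p\le\frac23$.
\end{thm}
\begin{proof}
By Observation~\ref{obs}, we may ignore red--blue additions. A \emph{gate} is a red--red edge whose ends are padded to $(\lceil\rho\rceil,1)$. If either end loses a blue neighbour, then the gate must be removed. The elements are blue. Each triple has a gate, with one end adjacent to two of its elements and the other end adjacent to the third.

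Let $\theta=0$ for the first two statements, and $\theta=3q-1$ for the last. Let $r\ge\theta+3$ be the least integer for which $\rho(r-1)$ is an integer. Pad each element to $(\rho(r-1)-\theta,\,r)$, using ends of private gates as its extra red neighbours. If $\theta=0$, all degrees are bounded. Otherwise only the elements have unbounded degree; they are pairwise non-adjacent, so the degeneracy is bounded. Set $k=4q+3q\theta/2$.

Given $q$ disjoint triples, remove their gates and the edges from these gates to the elements. If $\theta>0$, also make the elements a clique. This is a solution of cost $k$.

Conversely, take any solution. Charge an element $\frac43$ for each red neighbour that it loses; this includes one third of the gate. Charge it $\frac12$ for each new edge to another element, and $1$ for any other new edge. The total charge is at most the cost. Suppose that an element loses $j$ red neighbours.

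If $j=0$, it needs $\theta+\lceil\rho\rceil$ new blue neighbours. This is impossible in $p$-IR. It costs at least $\frac32$ if $\rho>2$, and at least $\frac\theta2+2$ in the last case. If $j\ge1$, the charge is at least $\frac43j$ when $\theta=0$. In the last case $\rho\le2$, so the element needs at least $\theta-2(j-1)$ new blue neighbours and is charged at least $\frac\theta2+1+\frac j3$.

So every element is charged at least $\frac\theta2+\frac43$, with equality only if $j=1$. In a solution of cost at most $k$, therefore, each element is cut from exactly one gate, and each of these gates is cut from three elements. This gives $q$ disjoint triples.
\end{proof}

\begin{thm}\label{thm:h4}
The $\frac13$-I problem is NP-hard on networks of bounded degeneracy.
\end{thm}
\begin{proof}
Number $X_2\cup X_3$ from $1$ to $2q$, and give element $i$ the two \emph{levels} $2i$ and $8q+2-2i$. For each $x\in X_1$, create two red \emph{terminals}. For each triple $(x,i,i')$, join them by a red path with four internal nodes, one for each level of $i$ and of $i'$. Let $\ell_v$ be the level of the internal node $v$. Pad the terminals to $(1,3)$ and the internal nodes to $(0,2\ell_v)$.

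This time the padding must have no spare capacity. Each red padding node gets one private blue neighbour. Each blue node created so far gets one private blue partner, and both receive pendant red nodes until they have profile $(1,2)$.

Let $\boldsymbol\lambda$ be the list of all the numbers $\ell_v$, with one occurrence of each level reduced by one. For $1\le j\le8q$, let $c_j$ count the entries of $\boldsymbol\lambda$ that are at least $j$. Create a blue \emph{host} $j$ with $c_j$ pendant red neighbours and $c_j$ private blue neighbours, and give each of the latter two pendant red neighbours. Without other alterations, host $j$ can accept exactly $c_j$ more red neighbours, and no other blue node can accept any. The nodes of unbounded degree induce disjoint paths, so the degeneracy is bounded. Set $k=q+\sum_v\ell_v$.

Given $q$ disjoint triples, remove the $5q$ edges of their paths. Let $z_v=\ell_v-1$ for the internal nodes of these paths, and $z_v=\ell_v$ for the other internal nodes. Then $z$ is a rearrangement of $\boldsymbol\lambda$. Joining each $v$ to the hosts $1,\dots,z_v$ gives a solution of cost $k$.

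Conversely, the deficits $r(v)-2b(v)$ of the terminals and internal nodes sum to $2k$, and one alteration lowers this sum by at most two. So in a solution of cost at most $k$, every alteration removes a path edge or gives one of these nodes a blue neighbour, and all their deficits end at exactly zero. By parity, the removed edges form one whole path for each $x\in X_1$. An internal node $v$ gains $z_v=\ell_v-1$ hosts if it is on a removed path, and $z_v=\ell_v$ hosts otherwise.

The removed paths have $4q$ internal nodes. Their levels sum to $2q(8q+2)$, which is also the sum of all $4q$ levels. Hence $z$ and $\boldsymbol\lambda$ have the same sum and the same sum of squares. By the first fact, host $j$ gains exactly $c_j$ neighbours. By the second,
\[\sum_v z_v^2\ =\ \sum_j(2j-1)\,c_j\ =\ \sum_v\ \sum_{\text{hosts $j$ joined to $v$}}(2j-1).\]
Each inner sum is at least $z_v^2$, with equality only if $v$ is joined to the hosts $1,\dots,z_v$. Thus $c_j=|\{v:z_v\ge j\}|$ for all $j$, and $z$ is a rearrangement of $\boldsymbol\lambda$. Comparing odd entries shows that each level occurs exactly once on the removed paths. The corresponding triples are disjoint.
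\end{proof}

Theorems~\ref{thm:interval}--\ref{thm:h4} together prove Theorem~\ref{thm:class}.

\section{Conclusion}

We have determined which thresholds are easy for $p$-IA, $p$-I and $p$-IR on networks of bounded degree and of bounded degeneracy, when a constant fraction of the nodes are blue. The three problems behave alike at $p=\frac12$, but sparsity separates them. A sparse network leaves great freedom in where to add an edge, and little freedom in which edge to remove.

Two questions remain. First, the exponent in Theorem~\ref{thm:add} is far too large for practical use, and we do not know whether it can be made independent of $d$. Second, the assumption $|B|\ge\gamma n$ enters that theorem only through Lemma~\ref{lem:normal}, which needs a blue node of bounded degree in the repaired network. A substitute for this lemma might remove the assumption, and would be a step towards treating all networks that exclude a fixed complete bipartite subgraph.

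\end{document}
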